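# The Price of Scalable Safe Exploration: Tight Bounds for Global Optimization of Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** GoSafeOpt uses backup policies to search safely for optimal controllers without discretizing the state space. Its guarantee covers only the policies it happens to discover. We characterize what any safe learner can discover from Lipschitz information about the constraint, and we determine the cost of discovering it with margin $\epsilon$. If the constraint is measured at every sampling time, a fixed set of policies in dimension $s$ requires
$$\exp\Theta\big(s\log(1+\epsilon^{-2/3}/s)\big)$$
experiments. The cost therefore stops growing with the dimension, at $\exp\Theta(\epsilon^{-2/3})$. The lower bound holds for two policies and known dynamics. If only the minimum of the constraint along each trajectory is measured, the cost is $\exp\Theta(1/\epsilon)$, already for three policies in the plane. The exponent $2/3$ comes from a dimension-free entropy bound for reachable sets of Lipschitz control systems.

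**Keywords:** Safe learning, lower bounds, metric entropy.

## 1. Introduction

An untested controller can be tried on hardware as long as a backup is ready to take over. Sukhija et al. [1] observed that every safe rollout supplies backups for all states near it. Their algorithm, GoSafeOpt, collects such backups passively and scales to high-dimensional state spaces. However, it learns no backups from interrupted rollouts and never steers the system in order to learn them. Its authors suggest active exploration of the state space as future work.

This paper asks how far that suggestion can be taken. Can a learner find everything that is safely discoverable and remain independent of the state dimension? We show that it can, and we give the optimal dependence on the safety margin.

### 1.1. Related Work

SafeOpt [2] expands a safe set of parameters locally. GoSafe [3] searches globally, using a grid of states to which the system can be reset. GoSafeOpt [1] needs neither the grid nor these resets. It converges if the optimum is discoverable, but its analysis has no converse and no rate for global exploration. Model-based methods explore safely under Lipschitz [4] or kernel [5] assumptions on the dynamics. Their general principle, that a plan either is predicted well or yields new data, appears for metric spaces in [6]. We use this principle with two tolerances, as in [5].

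Existing lower bounds for safe learning concern kernel regression [5], the information available before an irreversible action [7], and the estimation of failure probabilities [8]. Ours hold without noise. For offline reinforcement learning, [9] shows that trajectory-level labels can require exponentially many samples. Our episodic bound is related, but allows adaptive experiments and holds in the plane.

Reachable sets inherit entropy bounds from their integrated controls, as in Shirikyan's work [10]. For bounded controls, this route gives order $1/\epsilon$, the classical entropy of Lipschitz functions, which also underlies recent planning bounds [11]. We improve it to the sharp order $\epsilon^{-2/3}$. This exponent is known for convex hulls of Lipschitz curves in Hilbert space, and we borrow the combination of a coarse net with a Gaussian estimate from the literature on convex hulls [12, 13]. The new step is to carry that estimate through nonlinear dynamics.

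### 1.2. Contributions

We show that the backup test of [1], applied to switched rollouts as well as to policies, describes the limit of safe exploration (Theorem 1). We then bound the entropy of reachable sets (Theorem 2). Finally, we give algorithms and matching examples for two kinds of feedback (Theorems 3 and 4). The analysis in [1] uses the first kind in Table 1, while its experiments use measurements at every step.

*Table 1: Optimal number of experiments for a fixed number of policies.*

| Constraint feedback | Fixed dimension $s$, small $\epsilon$ | Worst case over $s$ |
|---|---|---|
| Minimum along the trajectory | $\exp\Theta(1/\epsilon)$ | $\exp\Theta(1/\epsilon)$ |
| Value at each sampling time | $\epsilon^{-\Theta(s)}$ | $\exp\Theta(\epsilon^{-2/3})$ |

## 2. Problem Setting

Let $\mathcal A$ be a set of $N\ge2$ policies with an unknown objective $f:\mathcal A\to\mathbb R$. Policy $a$ induces unknown closed-loop dynamics
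$$\dot x=v_a(t,x),\qquad t\in[0,1],\qquad x(0)=x_0\in\mathbb R^s .$$
Norms are Euclidean. The learner may change policy at the sampling times $t_k=k\Delta$, where $\Delta=1/T$. Every experiment thus realizes a *schedule* $w=(w_0,\dots,w_{T-1})\in\mathcal A^T$. We identify policies with constant schedules.

Write $x^w(t)$ for the trajectory of $w$, $x^w_k=x^w(t_k)$, and $\Phi^w_{t,\tau}$ for its flow from time $t$ to time $\tau$. Given an unknown constraint $\bar g$, the *margin* of $w$ is
$$g(w)=\min_{t\in[0,1]}\bar g(t,x^w(t)).$$
The schedule is *safe* if $g(w)\ge0$.

### 2.1. Assumptions

Fix $0<\epsilon\le10^{-5}N^{-1/2}$ and $0<\delta\le1/4$.

**Assumption 1.** A nonempty set $S_0\subseteq\mathcal A$ of safe policies, the *seeds*, is known.

**Assumption 2.** For a known $\Lambda\ge1$ and all $a$, we have $\|v_a\|\le1$ and
$$\|v_a(t,x)-v_a(t',x')\|\le\Lambda(|t-t'|+\|x-x'\|).$$

**Assumption 3.** The function $\bar g$ is $1$-Lipschitz in $t$. For all $w$ and $t\le\tau$, the map $x\mapsto\bar g(\tau,\Phi^w_{t,\tau}(x))$ is $L$-Lipschitz. Unless stated otherwise, $L=1$.

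Here $L$ plays the role of $L_{\rm x}$ in [1]. Flows are $e^\Lambda$-Lipschitz, so every Lipschitz constraint satisfies Assumption 3 after rescaling. Unlike [1], we assume no smoothness across policies, since our subject is global exploration.

**Assumption 4.** States are measured exactly at the sampling times, and $\Delta\le\epsilon/(7N)$. Running a single policy $a$ yields a measurement of $f(a)$. Under *episodic feedback*, each experiment ends with a measurement of $g(w)$. Under *pointwise feedback*, the values $\bar g(t_k,x_k^w)$ are measured as well. Objective and constraint measurements carry independent $\sigma$-sub-Gaussian noise.

A learner, possibly randomized, runs experiments and then recommends a policy $\hat a$. It is *safe* if, on every system satisfying these assumptions, all its experiments and its recommendation are safe with probability at least $1-\delta$.

## 3. Preliminaries

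### 3.1. Backups and Discoverability

By Assumption 3, following a schedule $b$ from state $x$ at time $t$ guarantees
$$\bar g(\tau,\Phi^b_{t,\tau}(x))\ge g(b)-\|x-x^b(t)\|\qquad(\tau\ge t).\tag{1}$$
This is the backup principle of [1]. For a set $B$ of schedules, define
$$c_B(t,x)=\max_{b\in B}\big(g(b)-\|x-x^b(t)\|\big).$$
Taking $\tau=t$ in (1) gives $c_B\le\bar g$.

**Definition 1.** For $\gamma\ge0$, the *discoverable set* $\mathcal W_\gamma$ is the smallest set $B\supseteq S_0$ that contains every schedule $w$ with $c_B(t,x^w(t))\ge\gamma$ for all $t$.

The set is obtained from $S_0$ by adding schedules one at a time. Restricted to constant schedules, the rule is the finite-horizon form of the test by which GoSafeOpt's global exploration accepts a policy.

**Definition 2.** A learner is *complete* if, on every system, with probability at least $1-\delta$,
$$f(\hat a)\ge\max_{a\in\mathcal A\cap\mathcal W_\epsilon}f(a)-\epsilon .$$
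Let $n_{\rm ep}$ and $n_{\rm pt}$ be the smallest budgets of experiments that admit a safe and complete learner under episodic and pointwise feedback, respectively.

### 3.2. Relaxed Controls

A *relaxed control* is a measurable map $u$ from $[0,1]$ to the probability vectors on $\mathcal A$. Its trajectory solves $\dot x=\sum_au_a(t)v_a(t,x)$, and its margin is defined as before. Schedules are special cases. We write $U_a(t)=\int_0^tu_a$.

Let $P(\rho)$ be the largest number of states that relaxed controls reach at a common time and that are pairwise more than $\rho$ apart.

### 3.3. Gaussian Width

For a finite set $\Theta$ and a map $X:\Theta\to\mathbb R^s$, let
$$\omega(X)=\mathbb E\max_{\theta\in\Theta}\langle G,X(\theta)\rangle,$$
where $G$ is standard Gaussian. Width is translation invariant, satisfies $\omega(cX)=|c|\omega(X)$, and is subadditive under sums and integrals. We use three further standard facts.

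- **(G1)** If $F$ is $\Lambda$-Lipschitz, then $\omega(F\circ X)\le\Lambda\omega(X)$. This follows from the Sudakov–Fernique inequality [15, Thm. 7.2.11].
- **(G2)** If the points $X(\theta)$ are pairwise more than $\rho$ apart, then $\log|\Theta|\le C_0\,\omega(X)^2/\rho^2$ for an absolute constant $C_0$ [15, Thm. 7.4.1].
- **(G3)** If $Z_1,\dots,Z_n$ are $Q$-Lipschitz functions of $G$, then $\mathbb E\max_iZ_i\le\max_i\mathbb EZ_i+Q\sqrt{2\log n}$ [16, Thm. 5.5 and Sec. 2.5].

## 4. Complete Safe Exploration

### 4.1. The Algorithms

Set $\eta=\epsilon/14$. To *estimate* a quantity, we repeat the relevant schedule and average until the error is at most $\eta$ with high probability. Both algorithms end by estimating $f$ on their certified policies and recommending the best. We count experiments, not computation.

#### 4.1.1. Episodic Feedback

Appendix A.3 constructs a system-independent set $\mathcal N\supseteq\mathcal A$ of schedules. Every schedule has a representative in $\mathcal N$ whose trajectory stays within $\eta$ of its own. The first algorithm applies the global exploration of [1] to this set.

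**Algorithm 1.**

1. Accept the seeds and compute estimates $\hat g$ of their margins.
2. Try each unaccepted $w\in\mathcal N$. At step $k$, continue if some accepted $b$ satisfies $\hat g(b)-\|x_k^w-x_k^b\|\ge3\eta$. Otherwise, finish with the $b$ that passed at step $k-1$, or with a seed if $k=0$.
3. Whenever $w$ finishes uninterrupted, accept it and estimate its margin.
4. Repeat until a full pass accepts nothing. Certify the accepted policies.

#### 4.1.2. Pointwise Feedback

The second algorithm covers states rather than trajectories. It stores a set $\mathcal D$ of executed schedules, with their sampled states and estimates of $\bar g$ at those states. Put $R=\eta e^{-\Lambda}$.

To predict a schedule $w$, start from $\hat x_0^w=x_0$. At step $k<T$, choose a *neighbor* $\nu\in\mathcal D$ with $\nu_k=w_k$ that minimizes $\|x_k^\nu-\hat x_k^w\|$. If there is none within distance $R$, stop and call $k$ the *exit step* of $w$. Otherwise, set
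$$\hat x^w_{k+1}=\hat x^w_k+x^\nu_{k+1}-x^\nu_k .$$
A schedule without an exit step is *known*. Its predicted margin $\hat g(w)$ is the smallest of the $T$ constraint estimates at the neighboring states used. For known $b$, define the score
$$\hat c_j(w,b)=\hat g(b)-\|\hat x_j^w-\hat x_j^b\|.$$

**Algorithm 2.**

1. Run the seeds and store them in $\mathcal D$.
2. Find a schedule $w$ with an exit step $k$, and known schedules $b_0,\dots,b_k$, such that $\hat c_j(w,b_j)\ge8\eta$ for all $j\le k$.
3. Run $w$ on steps $0,\dots,k$ and $b_k$ afterwards. Store this schedule and return to step 2.
4. When step 2 has no solution, certify the seeds and all known policies with $\hat g(a)\ge4\eta$.

### 4.2. Theoretical Results

All proofs are in Appendix A.

#### 4.2.1. What Can Be Discovered

**Theorem 1.** *Consider a system satisfying Assumptions 1–4 whose flows are $\kappa$-Lipschitz. Under episodic feedback, any learner that is safe for $L=\kappa$ runs or recommends a schedule outside $\mathcal W_0$ with probability at most $\delta$. This holds even if it knows the dynamics and has no budget limit.*

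For nonexpansive dynamics, $\kappa=1$. There are finitely many schedules, so for small $\gamma>0$ the set $\mathcal W_\gamma$ is the set defined by the strict inequality $c_B>0$. Thus Definition 1 matches this converse up to the tolerance $\epsilon$. For expanding dynamics, it also loses the factor $\kappa$ in the Lipschitz constant.

#### 4.2.2. What Discovery Costs

Define
$$\Psi(\rho)=s\log\Big(1+\frac{(N/\rho)^{2/3}}{s}\Big)\le(N/\rho)^{2/3}.$$

**Theorem 2.** *Under Assumption 2, $\log P(\rho)\le C\,\Psi(\rho)\log N$ for all $\rho>0$, where $C$ depends only on $\Lambda$.*

To see the exponent, fix $N$. Specifying the integrated control to accuracy $h$ costs entropy $O(1/h)$. The states compatible with that specification have Gaussian width $O(h)$, and hence entropy $O(h^2/\rho^2)$. The two terms balance at $h=\rho^{2/3}$.

In the main results, $c>0$ is absolute and $C$ depends only on $\Lambda,\sigma,\delta$.

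**Theorem 3.** *If $s\ge N$, then*
$$\tfrac12\exp\big(c\,\Psi(\epsilon)\big)\le n_{\rm pt}\le T^2\exp\big(C\,\Psi(\epsilon)\log N\big).$$

**Theorem 4.** *If $N\ge3$ and $s\ge2$, then*
$$\exp(c/\epsilon)\le n_{\rm ep}\le\exp\big(CN(\log N)^{3/2}/\epsilon\big).$$

Both upper bounds hold for all $s\ge1$ and $N\ge2$. Both lower bounds hold with known dynamics, a known objective, and no noise.

If $T$ is polynomial in $N/\epsilon$, Theorem 3 determines $\log n_{\rm pt}$ up to a factor $O(\log N)$, jointly in $s$, $N$, and $\epsilon$. For fixed $N$, the two theorems give Table 1.

*Remark.* Suppose all fields $v_a$ are convex combinations of $N'\ge2$ fields satisfying Assumption 2. Then Theorem 2 applies with $N'$ in place of $N$. The cost of Algorithm 2 is then nearly linear in the number of policies.

## 5. Examples

The lower bounds come from two explicit families of systems. In both, the state is $x=(p,y)$, the initial state is $0$, and $\mu=6\epsilon$. The objective is $1$ at a target policy $a^*$ and $0$ elsewhere. We add idle coordinates and duplicate seeds to reach the prescribed $s$ and $N$.

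### 5.1. Example 1: A Hidden Passage

Let $q=\lfloor N/2\rfloor$ and $m\ge1$. Divide $[0,1/2]$ into $m$ equal intervals. Let $\varphi_j$ be the tent function supported on the $j$-th interval, with slopes $\pm1/(2q)$. For $p\in\mathbb R^q$ and $y\in\mathbb R^{qm}$, the policies $a\in\{\pm e_1,\dots,\pm e_q\}$ act by
$$\dot p=a/2,\qquad \dot y_{ij}=\min\{|p_i|,\varphi_j(t)\}.$$
The seed is $-e_1$ and the target is $e_1$.

During the first half of an experiment, a relaxed control can write any point of the cube
$$\mathcal K=[0,\ell]^{qm},\qquad \ell=\frac1{32qm^2},$$
into $y$. Afterwards, $y$ is frozen. For $z\in\mathcal K$, define
$$\begin{aligned}
\bar g_\varnothing&=\tfrac12\min\big\{\mu,\ \max\{1-t-\mu,\,-p_1\}\big\},\\
\bar g_z&=\tfrac12\min\big\{\mu,\ \max\{1-t-\mu,\,-p_1,\,p_1-\tfrac18,\,\mu-\|y-z\|\}\big\}.
\end{aligned}$$
Under $\bar g_\varnothing$, ending with $p_1>0$ is a failure. Under $\bar g_z$, the unsafe region is only a wall, with a passage at $y=z$. A safe learner must find that passage before it can try the target.

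### 5.2. Example 2: A Hidden Ridge

Now $p,y\in\mathbb R$. The seeds are $a=\pm1$, the target is $a=0$, and
$$\dot p=a/2,\qquad\dot y=2\mu\,\phi(t)\chi(p).$$
Here $\phi$ is the tent of integral $1$ on $[15/32,17/32]$. The ramp $\chi$ equals $1$ for $p\le-5/64$, equals $0$ for $p\ge-3/64$, and is linear in between.

Let $m=\lfloor1/(128\mu)\rfloor$. For $z\in\{\pm1\}^m$, let $p_z(t)$ consist of $m$ consecutive tents of width $16\mu$ and signed heights $4\mu z_j$, starting at time $0$ and followed by zero. Put
$$\begin{aligned}
o_1&=|p+\tfrac1{16}|+\tfrac12|t-\tfrac12|-\tfrac1{32},\\
o_2&=|p-\tfrac1{16}|+\tfrac12(1-t)-\tfrac1{32},\\
o_3&=\max\{y-\mu,\ p-\tfrac1{16}\}+\tfrac12(1-t),
\end{aligned}$$
and
$$\begin{aligned}
\bar g_\varnothing&=\tfrac12\min\big\{o_1,\,o_2,\,o_3,\ \mu+\max\{0,\,t-\tfrac18\}\big\},\\
\bar g_z&=\tfrac12\min\big\{o_1,\,o_2,\ \mu+\max\{0,\,t-\tfrac18,\,4\mu-|p-p_z(t)|\}\big\}.
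\end{aligned}$$
Certifying the target requires a backup with a large margin. A rollout can have such a margin only if it follows the whole ridge $p_z$. Its minimum does not reveal where it left the ridge.

## 6. Conclusion

Active exploration can extend GoSafeOpt's guarantee to the full discoverable set at a cost bounded independently of the state dimension. That cost is $\exp\Theta(1/\epsilon)$ with trajectory minima and $\exp\Theta(\epsilon^{-2/3})$ with pointwise measurements. A cheaper method must assume more or discover less.

Our results concern deterministic systems over a finite horizon. We have not optimized the dependence on $\Lambda$. The factor $\log N$ in Theorem 3 and the dependence on $N$ in Theorem 4 remain open.

## References

[1] B. Sukhija, M. Turchetta, D. Lindner, A. Krause, S. Trimpe, D. Baumann, GoSafeOpt: Scalable safe exploration for global optimization of dynamical systems, arXiv:2201.09562.

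[2] Y. Sui, A. Gotovos, J. Burdick, A. Krause, Safe exploration for optimization with Gaussian processes, ICML, 2015.

[3] D. Baumann, A. Marco, M. Turchetta, S. Trimpe, GoSafe: Globally optimal safe robot learning, ICRA, 2021.

[4] E. Bıyık, J. Margoliash, S. R. Alimo, D. Sadigh, Efficient and safe exploration in deterministic Markov decision processes with unknown transition models, arXiv:1904.01068.

[5] M. Prajapat, J. Köhler, M. N. Zeilinger, A. Krause, Safe and near-optimal control with online dynamics learning, arXiv:2509.16650.

[6] S. Kakade, M. Kearns, J. Langford, Exploration in metric state spaces, ICML, 2003.

[7] V. Saligrama, When can safe controllers adapt? Information before commitment, arXiv:2607.16895.

[8] X. Qiao, Y. Lin, X. Wang, T. Yao, Safe policy selection: When to stop and what it costs, arXiv:2612.32073.

[9] X. Ren, T. Xie, When does trajectory-level supervision permit efficient offline reinforcement learning?, arXiv:2606.18531.

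[10] A. Shirikyan, Euler equations are not exactly controllable by a finite-dimensional external force, arXiv:0708.0520.

[11] S. A. Deshpande, J. P. How, Dispersive forward tree search for optimal control: Coverage, complexity, and computation, arXiv:2608.26314.

[12] B. Carl, I. Kyrezi, A. Pajor, Metric entropy of convex hulls in Banach spaces, J. London Math. Soc. 60 (1999).

[13] W. V. Li, W. Linde, Metric entropy of convex hulls in Hilbert spaces, Studia Math. 139 (2000).

[14] S. Sager, H. G. Bock, M. Diehl, The integer approximation error in mixed-integer optimal control, Math. Program. 133 (2012).

[15] R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.

[16] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.

## Appendix A. Proofs of Theoretical Results

### A.1. The Limit of Discoverability

*Proof of Theorem 1.* Let $B=\mathcal W_0$. Form a second system by replacing the constraint with $\bar g'=c_B\le\bar g$. This function is $1$-Lipschitz in $x$ and in $t$, so it satisfies Assumption 3 with $L=\kappa$.

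For $w\in B$, choosing $b=w$ in $c_B$ gives $g'(w)\ge g(w)$, and hence $g'(w)=g(w)$. In particular, the seeds remain safe. For $w\notin B$, Definition 1 gives $g'(w)<0$.

Run the learner on both systems with the same randomness and noise. Margins are reported only after an experiment ends. The runs therefore make the same choices up to and including the first schedule outside $B$. That schedule is unsafe in the second system, so it occurs with probability at most $\delta$. ∎

### A.2. Entropy of Reachable Sets

We first group controls using a form of sum-up rounding [14].

**Lemma 1.** *For every relaxed control $u$ and integer $M\ge1$, there is a control $\bar u$ that uses a single policy on each of $M$ equal intervals and satisfies $\sum_a|U_a(t)-\bar U_a(t)|\le2N/M$ for all $t$.*

*Proof.* The errors $E_a=U_a-\bar U_a$ sum to zero. At the start of each interval, choose a policy with $E_a\ge0$. An error decreases only while its policy is used, and by at most $1/M$ per interval. Thus $E_a\ge-1/M$ at all times, and $\sum_a|E_a|=2\sum_a\max\{-E_a,0\}\le2N/M$. ∎

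Next, we bound the width of combinations whose coefficients depend on the control. Put $\beta=\sqrt{2\log(2N)}$.

**Lemma 2.** *Let $\lambda_a:\Theta\to\mathbb R$ and $X_a:\Theta\to\mathbb R^s$ satisfy $\sum_a|\lambda_a|\le\alpha$ and $\|X_a\|\le Q$ pointwise. Then*
$$\omega\Big(\sum_a\lambda_aX_a\Big)\le\alpha\big(\max_a\omega(X_a)+\beta Q\big).$$

*Proof.* Let $Z_{a,\pm}=\max_\theta\langle\pm G,X_a(\theta)\rangle$. These $2N$ functions are $Q$-Lipschitz and have means $\omega(X_a)$. For every $\theta$,
$$\Big\langle G,\sum_a\lambda_a(\theta)X_a(\theta)\Big\rangle\le\alpha\max_{a,\pm}Z_{a,\pm}.$$
Apply (G3). ∎

The following lemma is the central estimate.

**Lemma 3.** *Fix a control $\bar u$ and $0<h\le1/(6\Lambda)$. Let $\Theta$ be a finite set of relaxed controls with $\sum_a|U_a-\bar U_a|\le h$ on $[0,1]$. Viewing the state $x(t)$ as a map on $\Theta$, we have*
$$\omega(x(t))\le10\Lambda e^{10\Lambda}\beta h\qquad(0\le t\le1).$$

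*Proof.* Write $E_a=U_a-\bar U_a$, $F_a(\tau)=v_a(\tau,x(\tau))$, and $\Omega(t)=\sup_{\tau\le t}\omega(x(\tau))$. Assumption 2 and (G1) give
$$\|F_a(\tau)\|\le1,\qquad\|F_a(\tau)-F_a(\tau')\|\le2\Lambda|\tau-\tau'|,\qquad\omega(F_a(\tau))\le\Lambda\Omega(\tau).$$
Let $[\tau]=h\lfloor\tau/h\rfloor$ and $j=\lfloor t/h\rfloor$. Then $x(t)-x_0=I_1+I_2+I_3$, where
$$\begin{aligned}
I_1&=\int_0^t\sum_au_a(\tau)\big(F_a(\tau)-F_a([\tau])\big)\,d\tau,\\
I_2&=\int_0^t\sum_a\bar u_a(\tau)F_a([\tau])\,d\tau,\\
I_3&=\int_0^t\sum_a\dot E_a(\tau)F_a([\tau])\,d\tau .
\end{aligned}$$
Lemma 2, applied at each $\tau$ with $\alpha=1$ and $Q=2\Lambda h$, yields
$$\omega(I_1)\le2\Lambda\int_0^t\Omega+2\Lambda\beta h .$$
The coefficients $\bar u_a$ are the same for all elements of $\Theta$, so $\omega(I_2)\le\Lambda\int_0^t\Omega$.

Since $E_a(0)=0$, summation by parts gives
$$I_3=\sum_aE_a(t)F_a(jh)-\sum_{i=1}^j\sum_aE_a(ih)\big(F_a(ih)-F_a((i-1)h)\big).$$
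Apply Lemma 2 with $\alpha=h$ to each sum over $a$:
$$\omega(I_3)\le h\big(\Lambda\Omega(t)+\beta\big)+\sum_{i=1}^jh\big(2\Lambda\Omega(ih)+2\Lambda h\beta\big).$$
The function $\Omega$ is nondecreasing, so $\sum_{i=1}^jh\Omega(ih)\le\int_0^t\Omega+h\Omega(t)$. Adding the three bounds and using $jh\le1$, we obtain
$$\omega(x(t))\le5\Lambda\beta h+3\Lambda h\,\Omega(t)+5\Lambda\int_0^t\Omega .$$
The right side is nondecreasing in $t$, so it also bounds $\Omega(t)$. Since $3\Lambda h\le1/2$,
$$\Omega(t)\le10\Lambda\beta h+10\Lambda\int_0^t\Omega .$$
Grönwall's inequality completes the proof. ∎

*Proof of Theorem 2.* We first show
$$\log P(\rho)\le C(N/\rho)^{2/3}\log N.\tag{2}$$
Take a finite set of controls whose states at time $t$ are pairwise more than $\rho$ apart.

Suppose $\rho\le N^{-1/2}$. Set $h=(N\rho^2)^{1/3}/(6\Lambda)$ and $M=\lceil2N/h\rceil$. Grouping the controls by their roundings in Lemma 1 gives at most $N^M$ classes. Lemma 3 and (G2) bound the size of each class. Hence
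$$\log P(\rho)\le M\log N+C\beta^2h^2/\rho^2,$$
which gives (2).

Suppose instead that $\rho>N^{-1/2}$. Apply Lemma 2 directly to $x(t)=x_0+\int_0^t\sum_au_aF_a$. This gives $\Omega(t)\le\beta+\Lambda\int_0^t\Omega$, so $\Omega\le\beta e^\Lambda$. Now (2) follows from (G2), because $\rho^{-2}\le(N/\rho)^{2/3}$.

It remains to include the dimension. Put $K=(N/\rho)^{2/3}$. If $K\le s$, then $K\log2\le\Psi(\rho)$ and (2) suffices. Otherwise, let $\rho'=Ns^{-3/2}>\rho$. At most $P(\rho')$ balls of radius $\rho'$ cover the states reachable at time $t$. By volume comparison, each contains at most $(3\rho'/\rho)^s$ points that are pairwise more than $\rho$ apart. Applying (2) at $\rho'$ gives
$$\log P(\rho)\le Cs\log N+s\log\big(3(K/s)^{3/2}\big)\le C'\Psi(\rho)\log N.\qquad∎$$

### A.3. Upper Bounds

Below, each algorithm has a deterministic bound $H$ on its number of estimates. We use
$$r=1+\lceil2\sigma^2\eta^{-2}\log(2H/\delta)\rceil$$
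fresh repetitions for each estimate. By a union bound, all estimates have error at most $\eta$ with probability at least $1-\delta$. We work on this event.

It suffices to show that the experiments and certified policies are safe, and that every policy in $\mathcal W_\epsilon$ is certified. The final comparison then loses at most $2\eta\le\epsilon$.

**Lemma 4.** *Suppose $g(b_j)-\|x_j^w-x_j^{b_j}\|\ge2\eta$ for $j=0,\dots,k$. Then following $w$ on steps $0,\dots,k$ and $b_k$ afterwards is safe.*

*Proof.* During one step, the distance between two trajectories changes by at most $2\Delta\le2\eta$. Thus $g(b_j)-\|x^w(t)-x^{b_j}(t)\|\ge0$ on $[t_j,t_{j+1}]$. Inequality (1) with $\tau=t$ gives safety until $t_{k+1}$. With $t=t_{k+1}$, it gives safety afterwards. ∎

*Proof of the upper bound in Theorem 4.* Choose
$$h=\frac{\eta}{10\sqrt{2\pi}\,\Lambda e^{10\Lambda}\beta},\qquad M=\lceil2N/h\rceil .$$
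Let $\mathcal N$ contain all policies and one schedule from each nonempty rounding class of Lemma 1. Two points $x,x'$ have width $\|x-x'\|/\sqrt{2\pi}$. By Lemma 3, trajectories in the same class therefore stay within $\eta$ of each other. Write $\tilde w$ for the representative of $w$, with policies representing themselves.

Lemma 4 shows that every trial is safe. Accepted schedules are therefore safe too.

We show by induction along the construction of $\mathcal W_\epsilon$ that the representatives of its members are accepted. Seeds are accepted initially. For a later member $w$ and each $k$, some earlier member $b$ satisfies $g(b)-\|x_k^w-x_k^b\|\ge\epsilon$. Hence
$$\hat g(\tilde b)-\|x_k^{\tilde w}-x_k^{\tilde b}\|\ge\epsilon-4\eta\ge3\eta .$$
If $\tilde w$ were still unaccepted, the last pass would accept it, a contradiction.

There are at most $|\mathcal N|$ passes and $H=|\mathcal N|+N$ estimates. The algorithm thus uses at most $|\mathcal N|^2+rH$ experiments. Since $|\mathcal N|\le N^M+N$, the bound follows. ∎

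For Algorithm 2, we show that predictions are accurate and that each exit produces new data. Set $\rho=Re^{-2\Lambda}$.

**Lemma 5.** *The predictions have the following properties.*

1. *Whenever $\hat x_j^w$ is defined, $\|\hat x_j^w-x_j^w\|\le\eta$.*
2. *If $w$ is known, then $|\hat g(w)-g(w)|\le4\eta$.*
3. *If $w$ has exit step $k$, then for some $j\le k$, the state $x_j^w$ is more than $\rho$ from every $x_j^\nu$ with $\nu\in\mathcal D$ and $\nu_j=w_j$.*

*Proof.* By Grönwall's inequality, the one-step displacement $x\mapsto\Phi^w_{t_j,t_{j+1}}(x)-x$ is $\lambda$-Lipschitz, with $\lambda=e^{\Lambda\Delta}-1$. Let $\xi_j=\|\hat x_j^w-x_j^w\|$, and let $d_j$ be the distance from $\hat x_j^w$ to its neighboring state. Then $\xi_0=0$ and
$$\xi_{j+1}\le\xi_j+\lambda(\xi_j+d_j).\tag{3}$$
Before an exit, $d_j\le R$. Hence $\xi_j+R\le(1+\lambda)^jR\le\eta$, which proves the first claim.

The same inequality places each neighboring state within $\eta$ of $x_j^w$. Each constraint estimate used is therefore within $2\eta$ of $\bar g(t_j,x_j^w)$. The map $t\mapsto\bar g(t,x^w(t))$ is $2$-Lipschitz and $\Delta\le\eta$, so the second claim follows.

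If the third claim fails, then $d_j\le\xi_j+\rho$ for all $j\le k$. By (3),
$$2\xi_k+\rho\le(1+2\lambda)^k\rho\le e^{2\Lambda}\rho=R .$$
Thus $d_k\le R$, which contradicts the exit at $k$. ∎

*Proof of the upper bound in Theorem 3.* By Lemma 5, each score $\hat c_j(w,b)$ is within $6\eta$ of $g(b)-\|x_j^w-x_j^b\|$. Lemma 4 then shows that all experiments are safe. Certified policies are safe by Lemma 5(2).

For each pair $(j,a)$, keep a list of states. In each round, Lemma 5(3) supplies a state $x_j^w$ that the experiment visits. Add it to the list for $(j,w_j)$. States on one list are pairwise more than $\rho$ apart, so there are at most $TNP(\rho)$ rounds. This count does not depend on the noise.

At termination, every member of $\mathcal W_\epsilon$ is known. Indeed, the seeds are stored and hence predicted exactly. Suppose $w$ is the first member in the construction of $\mathcal W_\epsilon$ that is not known. At each step $j$ up to its exit, some earlier member $b_j$ has score at least $\epsilon-6\eta=8\eta$. Step 2 then has a solution, a contradiction.

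Every non-seed policy in $\mathcal W_\epsilon$ has margin at least $\epsilon$, because $c_B\le\bar g$. Its predicted margin is at least $10\eta$, so it is certified.

Let $\bar P$ be the bound on $P(\rho)$ from Theorem 2, and take $H=T(TN\bar P+2N)$. The algorithm uses at most $r(TN\bar P+2N)$ experiments. Concavity gives $\Psi(\rho)\le(\epsilon/\rho)^{2/3}\Psi(\epsilon)$, and $\Psi(\epsilon)\ge\frac23\log(N/\epsilon)$. The stated bound follows. ∎

### A.4. Lower Bounds

Both examples consist of a base system with constraint $\bar g_\varnothing$ and alternatives indexed by $z$. They differ only in their constraints.

**Lemma 6.** *Consider a base system and $J$ alternatives with the following properties.*

1. *The target $a^*$ is unsafe in the base system.*
2. *In every alternative, $a^*\in\mathcal W_\epsilon$.*
3. *Each schedule that is safe in the base system gives different noise-free feedback in at most one alternative.*

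*Then every safe and complete learner needs a budget $n\ge J/2$.*

*Proof.* Run the learner without noise on the base system. With probability at least $1-\delta$, its experiments are safe and $\hat a\ne a^*$. On this event, its experiments distinguish at most $n$ alternatives from the base system.

By averaging, there is an alternative for which this event occurs without distinguishing it with probability at least $1-\delta-n/J$. With the same randomness, the run on that alternative is then identical and misses $a^*$. Completeness requires $1-\delta-n/J\le\delta$. ∎

Both examples satisfy Assumption 2 with $\Lambda=1$. In Example 1, only one tent is active at a time. The field $\dot y$ has norm at most $1/8$, is $1$-Lipschitz in $p$, and is $1/(2\sqrt q)$-Lipschitz in $t$. In Example 2, its norm is at most $64\mu$ and its Lipschitz constants are $2048\mu\le1$.

In both examples, a flow preserves differences in $p$ and changes differences in $y$ by at most the difference in $p$. Flows are therefore $2$-Lipschitz. The constraints are $1/2$-Lipschitz in $x$ and in $t$, so Assumption 3 holds.

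The next lemma establishes discoverability.

**Lemma 7.** *In either example, let $u^0,\dots,u^l$ be relaxed controls, with $u^0$ a seed. Suppose every convex combination of two consecutive controls has margin at least $3\epsilon$. Then some schedule stays within $\epsilon/2$ of the trajectory of $u^l$, and every such schedule lies in $\mathcal W_\epsilon$.*

*Proof.* Rounding a control by Lemma 1 with $M=T$ changes each of $p$ and $y$ by at most $N\Delta\le\epsilon/7$. It thus changes the state by less than $\epsilon/2$.

Trajectories vary continuously along the polygonal path of controls. Subdivide it so that consecutive trajectories stay within $\epsilon/2$. Round these controls, using the seed at the start and the given schedule at the end. Each resulting schedule has margin at least $5\epsilon/2$ and stays within $3\epsilon/2$ of the next. Definition 1 adds them to $\mathcal W_\epsilon$ in turn. ∎

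*Proof of the lower bound in Theorem 3.* Use Example 1. Let $Z\subset\mathcal K$ be a maximal set of points pairwise more than $4\mu$ apart. The seed has margin $\mu/2$ in all systems. The target ends at $p_1=1/2$, so it is unsafe in the base system.

*Discoverability.* Fix $z\in Z$. On $[0,1/2]$, take
$$p_i(t)=\sum_j\frac{z_{ij}}{\ell}\varphi_j(t).$$
Then $\|\dot p\|_1\le1/2$, so a relaxed control realizes this path. Since $\int\varphi_j=\ell$, it reaches $(p,y)=(0,z)$. Continue with $-e_1$ or $e_1$ to obtain controls $u^-$ and $u^+$.

Consider the chain $-e_1,\,u^-,\,u^+,\,e_1$. For $t\le1-2\mu$, the constraint equals $\mu/2$ everywhere. At later times, $p_1$ is within $\mu$ of its final value. The three segments of the chain then behave as follows.

- On the first, $p_1(1)\le-1/4$, so $-p_1\ge\mu$.
- On the second, $y=z$, so $\mu-\|y-z\|=\mu$.
- On the third, $p_1(1)\ge1/4$, so $p_1-1/8\ge\mu$.

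All margins equal $\mu/2=3\epsilon$, and Lemma 7 gives $e_1\in\mathcal W_\epsilon$.

*Feedback.* If $\bar g_z\ne\bar g_\varnothing$ at a point of a trajectory, then $t>1-2\mu$, and either $p_1>1/8-\mu$ or $\|y-z\|<2\mu$. The first case gives $p_1(1)>1/8-2\mu>0$, which is unsafe in the base system. In the second case, $y=y(1)$, and at most one $z\in Z$ is that close to $y(1)$. Lemma 6 therefore applies with $J=|Z|$.

*Counting.* Let $d=qm$. Balls of radius $4\mu$ around $Z$ cover $\mathcal K$. The unit ball of $\mathbb R^d$ has volume at most $(2\pi e/d)^{d/2}\le(5/\sqrt d)^d$. Hence
$$J\ge\Big(\frac{\ell\sqrt d}{20\mu}\Big)^d=\Big(\frac{d_0}{d}\Big)^{3d/2},\qquad d_0=\Big(\frac q{3840\,\epsilon}\Big)^{2/3}.$$
Our bound on $\epsilon$ gives $d_0\ge2q$, and $s\ge N\ge2q$. Choose $d$ as the largest multiple of $q$ not exceeding $\min\{s,d_0\}/2$. The example then has dimension $q+d\le s$, and $d\ge\min\{s,d_0\}/4$. Therefore,
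$$\log J\ge\tfrac38\min\{s,d_0\}\,\log\max\{2,\,2d_0/s\}\ge\tfrac14\,s\log(1+d_0/s).$$
Since $q\ge N/3$, we have $d_0\ge(N/\epsilon)^{2/3}/511$. Concavity gives $\log J\ge\Psi(\epsilon)/2044$. ∎

The states $(0,z)$ are all reachable at time $1/2$. This count therefore also shows that Theorem 2 is sharp in the same parameter range, up to its factor $\log N$.

*Proof of the lower bound in Theorem 4.* Use Example 2. Since $|\dot p|\le1/2$, along every trajectory we have
$$\min_to_1=|p(\tfrac12)+\tfrac1{16}|-\tfrac1{32},\qquad\min_to_2=|p(1)-\tfrac1{16}|-\tfrac1{32}.\tag{4}$$
We also have $o_3\ge\mu$ throughout a trajectory in each of the following cases.

- **(a)** If $y(1)=2\mu$, then $o_3\ge y-\mu=\mu$ for $t\ge17/32$. Before that time, $o_3\ge15/64-\mu\ge\mu$.
- **(b)** If $p(1)\ge3/32$, then $o_3\ge p(1)-1/16\ge\mu$ at all times.

The seed $-1$ satisfies (a) and the seed $+1$ satisfies (b). Together with (4), this shows that both are safe in all systems. The target stays at the origin. There $o_3<0$ at time $1$, so it is unsafe in the base system.

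*Feedback.* Let $w$ be safe in the base system. By (4), either $p(1/2)\le-3/32$ or $p(1/2)\ge-1/32$. On the support of $\phi$, the position differs from $p(1/2)$ by at most $1/64$. Thus $y(1)\in\{2\mu,0\}$.

If $y(1)=0$, then $o_3\ge0$ at time $1$ forces $p(1)\ge1/16$, and (4) improves this to $p(1)\ge3/32$. So (a) or (b) holds. The last entry of $\bar g_\varnothing$ has minimum $\mu$, so deleting $o_3$ does not change the margin of $w$.

Consequently, the margin can differ under $\bar g_z$ only if
$$|p(t)-p_z(t)|<4\mu\qquad\text{for all }t\le1/8 .$$
Distinct ridges are $8\mu$ apart at some such time. This condition therefore holds for at most one $z$.

*Discoverability.* Fix $z$. Let the relaxed control $u^-$ follow $p_z$ until time $1/4$, move linearly to $-1/8$ at time $1/2$, return linearly to $0$ at time $3/4$, and stay there. Let $u^+$ stay at $0$ until time $3/4$ and then move linearly to $1/8$ at time $1$.

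Convex combinations of $u^-$ and the seed $-1$ have $p(1/2)\le-1/8$ and $p(1)\le0$. Those of $u^+$ and the seed $+1$ have $p(1/2)\ge0$ and $p(1)\ge1/8$. By (4), they all satisfy $o_1,o_2\ge1/32$ and have margin at least $3\epsilon$ under $\bar g_z$. Lemma 7 supplies schedules $b^\pm\in\mathcal W_\epsilon$ that stay within $\epsilon/2$ of the trajectories of $u^\pm$.

For $t\le3/4$, the state under $u^+$ is the origin. Hence
$$g(b^+)-\|x^{b^+}(t)\|\ge\tfrac52\epsilon-\tfrac12\epsilon=2\epsilon .$$
The control $u^-$ follows the ridge, so its margin is $5\mu/2=15\epsilon$. For $t\ge3/4$, its state is $(0,12\epsilon)$. Hence
$$g(b^-)-\|x^{b^-}(t)\|\ge\tfrac{29}2\epsilon-\tfrac{25}2\epsilon=2\epsilon .$$
These two backups cover the target's trajectory, so the target lies in $\mathcal W_\epsilon$.

Lemma 6 now gives
$$n_{\rm ep}\ge2^{\lfloor1/(768\epsilon)\rfloor-1}\ge\exp(c/\epsilon).\qquad∎$$
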